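# A Short Proof of Duality and Convergence for Linear Programming with Entropic Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the main result of Fang and Tsao on entropically perturbed linear programs. As in their work, the program is assumed to have a strictly positive feasible point and a constraint matrix of full row rank. Strong duality, including existence and uniqueness of both solutions, follows from the inequality $\ln u\le u-1$ without Fenchel's theorem. For a bounded feasible domain, ε-optimality follows at once. Global convergence of the curved search algorithm is proved by one passage to the limit. Its quadratic rate, for a sufficiently small determinant threshold, is proved by examining one point of the search curve. Only elementary calculus and linear algebra are used.

## 1 Introduction

Fang [3] proposed to solve a linear program by adding an entropy term to its objective and passing to an unconstrained dual. Fang and Tsao [4] carried this out for programs in standard form with a strictly positive feasible point and a constraint matrix of full row rank. Their main result has three parts.

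(a) The perturbed program and its dual have unique solutions, linked by an explicit formula, and equal optimal values [4, Theorem 4].

(b) If the feasible domain is bounded, an explicit choice of the perturbation gives an ε-optimal solution of the linear program [4, Theorem 6].

(c) A curved search algorithm with sufficiently small thresholds solves the dual from any starting point, at a quadratic rate [4, Theorems 7 and 8].

The proofs in [4] depend on outside results. Part (a) uses Fenchel's duality theorem, and part (c) uses Theorems 3.1 and 4.4 of Ben-Tal, Melman and Zowe [1]. More recently, Chhatoi and Lasserre [2] proved (a) directly for a bounded feasible domain. They show that the negative of the dual objective is coercive by an argument with subsequences and sign cases, and they treat primal existence and the two uniqueness statements separately. Weed [7, Proposition 1] gives a one-line argument for (b), which we adopt. We know of no earlier proof of (c) that avoids [1].

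In this paper we prove all three parts without relying on any of these results. Two choices of a test point do most of the work. For (a), we evaluate the inequality behind weak duality at a corner of a small cube around the interior point. This gives coercivity in one line, and the equality case of the same inequality gives the rest. It is a concrete instance of the principle of Moreau and Rockafellar relating level sets of a convex function to local bounds on its conjugate (see [5]).

For (c), we compare the new iterate with a point of the search curve that differs from the Newton point by a second order term. The closest earlier argument is that of Shea and Schmidt [6, Proposition 2], who treat methods that decrease the objective at least as much as a Newton step. The curve in [4] need not pass through the Newton point, so their hypothesis is not guaranteed here, but their comparison of function values still works. Our argument for global convergence is the classical cluster point argument for exact searches (see [8]).

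Section 2 proves duality and Section 3 proves ε-optimality. Section 4 states the algorithm, Section 5 proves its convergence, and Section 6 compares the proof with earlier ones.

## 2 Duality under Entropic Perturbation

Let $A$ be an $m\times n$ matrix, $b\in R^m$, $c\in R^n$ and $\mu>0$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the sum of the absolute values of the coordinates. Define the positive vector $\xi(w)\in R^n$ by

$$\xi_j(w)=e^{[(A^Tw-c)_j/\mu]-1},\qquad w\in R^m. \tag{1}$$

The three programs under study are the following.

**Program $P$:** Minimize $c^Tx$ subject to $Ax=b$, $x\ge 0$.

**Program $P_\mu$:** Minimize $F(x)\equiv c^Tx+\mu\sum_j x_j\ln x_j$ subject to $Ax=b$, $x>0$.

**Program $D_\mu$:** Maximize $-f(w)$ over $w\in R^m$, where $f(w)\equiv\mu\sum_j\xi_j(w)-b^Tw$.

As in [4], we make the following **standing assumptions**: $A$ has full row rank, and $Ax^0=b$ for some $x^0>0$.

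The function $f$ is infinitely differentiable, with

$$\nabla f(w)=A\xi(w)-b,\qquad H(w)\equiv\nabla^2f(w)=\mu^{-1}A\,\mathrm{diag}(\xi(w))\,A^T. \tag{2}$$

The proof of duality consists of three observations.

*Observation 1:* For $u>0$ we have $\ln u\le u-1$, with equality only at $u=1$. Take any $x>0$, feasible or not, and put $u_j=\xi_j(w)/x_j$, as in [4]. Substituting (1) gives

$$F(x)+f(w)-(Ax-b)^Tw=\mu\sum_j x_j\,(u_j-1-\ln u_j).$$

Hence, for all $x>0$ and all $w$,

$$F(x)+f(w)\ge (Ax-b)^Tw,\quad\text{with equality if and only if } x=\xi(w). \tag{3}$$

*Observation 2:* Let $\rho=\frac12\min_j x^0_j$, and let $K$ be the largest value of $F$ at the $2^n$ positive points $x^0+\rho\sigma$, $\sigma\in\{-1,1\}^n$. Given $w$, choose $\sigma$ with $\sigma^TA^Tw=|A^Tw|_1$. At $x=x^0+\rho\sigma$, inequality (3) yields

$$f(w)\ge\rho\,|A^Tw|_1-K. \tag{4}$$

Since $A^T$ is injective, $f(w)\to\infty$ as $|w|\to\infty$. Thus $f$ has compact level sets and attains its minimum. In particular, it has a stationary point.

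*Observation 3:* Let $w^*$ be any stationary point of $f$, and put $x^*=\xi(w^*)$. By (2), $x^*$ is feasible for $P_\mu$. For every $x$ feasible for $P_\mu$ and every $w$, (3) now gives

$$F(x)\ge -f(w^*)=F(x^*)\ge -f(w).$$

The first inequality is strict unless $x=x^*$. The second is strict unless $\xi(w)=\xi(w^*)$, which means $A^Tw=A^Tw^*$, that is, $w=w^*$. So any stationary point is the strict global minimizer of $f$, and there can be only one.

We have proved part (a).

**Theorem 1:** *Under the standing assumptions, for every $\mu>0$, Program $D_\mu$ has a unique optimal solution $w^*$, which is the only stationary point of $f$. The vector $x^*=\xi(w^*)$ is the unique optimal solution of Program $P_\mu$, and $\mathrm{Min}(P_\mu)=\mathrm{Max}(D_\mu)$.*

## 3 An ε-Optimal Solution

Suppose that the feasible domain of $P$ lies in the ball $|x|\le M$, where $M>0$. It is then compact, so $P$ has an optimal solution $\bar x$. Put $\tau=\max\{1/e,\,|M\ln M|\}$. With $0\ln0=0$, the function $u\ln u$ is continuous on $[0,\infty)$. It lies in $[-1/e,0]$ for $u\le1$ and increases for $u\ge1$, so $|u\ln u|\le\tau$ on $[0,M]$.

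The points $(1-t)\bar x+tx^0$, $0<t\le1$, are feasible for $P_\mu$. Letting $t\to0$ shows that $F(x^*)\le F(\bar x)$. Therefore, as in [7],

$$0\le c^Tx^*-c^T\bar x\le\mu\sum_j\left(\bar x_j\ln\bar x_j-x_j^*\ln x_j^*\right)\le 2n\tau\mu .$$

This proves part (b).

**Theorem 2:** *Under the standing assumptions, suppose that every feasible point of Program $P$ satisfies $|x|\le M$. If $\varepsilon>0$ and $0<\mu\le\varepsilon/(2n\tau)$, then $x^*$ is an ε-optimal solution of Program $P$.*

## 4 The Curved Search Algorithm

We now state the CS-LPE algorithm of [4], which specializes the method of [1] to $f$. We make one change of notation, writing $s_k$ for the quantity $G_k/|g_k|^2$ of [4]. We also allow the stopping tolerance $\zeta$ to be zero. By (2) and the rank assumption, $H(w)$ is positive definite for every $w$, so $v_k$ below is defined and $s_k>0$.

*Initialization:* Choose $w_0\in R^m$ and numbers $\zeta\ge0$, $\delta>0$, $\gamma>0$. Choose bounded positive sequences $\{\alpha_k\}$ and $\{\beta_k\}$ with $\liminf\beta_k>0$.

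*Iteration* $k=0,1,2,\dots$:

Step 1: Put $g_k=\nabla f(w_k)$ and $H_k=H(w_k)$. If $|g_k|\le\zeta$, stop.

Step 2: Put $v_k=H_k^{-1}g_k$ and $s_k=g_k^Tv_k/|g_k|^2$. If

$$(\det H_k)^2>\delta\quad\text{and}\quad s_k/|v_k|>\gamma, \tag{5}$$

take

$$d_k=-(\beta_k/s_k)\,v_k,\qquad z_k=-\alpha_k|g_k|\,g_k. \tag{6}$$

If not, take $d_k=-g_k$ and $z_k=0$.

Step 3: Let $q_k(t)=w_k+td_k+\frac12t^2z_k$. Choose $t_k$ minimizing $f(q_k(t))$ over $t>0$, and put $w_{k+1}=q_k(t_k)$.

We shall never estimate the step length $t_k$. We use only its defining property,

$$f(w_{k+1})\le f(q_k(t))\qquad\text{for all }t>0. \tag{7}$$

## 5 Convergence Properties

Part (c) consists of the next two theorems.

**Theorem 3:** *Under the standing assumptions, every step of the algorithm is well defined and satisfies $f(w_{k+1})<f(w_k)$. Either the algorithm stops, or $w_k\to w^*$. In particular, it stops whenever $\zeta>0$.*

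*Proof:* Put $\beta=\min\{1,\inf_k\beta_k\}>0$. In both branches of Step 2,

$$g_k^Td_k\le-\beta|g_k|^2<0. \tag{8}$$

So $f(q_k(t))$ has negative derivative at $t=0$. By (4) it tends to infinity with $t$, because $q_k$ is a nonconstant polynomial curve. Hence $t_k$ exists and $f(w_{k+1})<f(w_k)$.

Suppose the algorithm does not stop. The iterates stay in the compact set $\{w: f(w)\le f(w_0)\}$, on which the eigenvalues of $H(w)^{-1}$ lie in some interval $[1/\kappa,\kappa]$. Therefore

$$1/\kappa\le s_k\le\kappa,\qquad |v_k|\le\kappa|g_k|, \tag{9}$$

and the sequences $\{d_k\}$ and $\{z_k\}$ are bounded.

Let $\bar w$ be a cluster point of $\{w_k\}$, and take a subsequence along which $(w_k,d_k,z_k)\to(\bar w,d,z)$. Since $f(w_k)$ decreases, $f(\bar w)\le f(w_{k+1})$ for all $k$. Passing to the limit in (7) gives

$$f(\bar w)\le f\left(\bar w+td+\tfrac12t^2z\right)\qquad\text{for all }t>0.$$

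Differentiating at $t=0$ and passing to the limit in (8), we get

$$0\le\nabla f(\bar w)^Td\le-\beta|\nabla f(\bar w)|^2 .$$

Thus $\bar w$ is stationary, and $\bar w=w^*$ by Theorem 1. A bounded sequence with only one cluster point converges, so $w_k\to w^*$. Then $g_k\to0$, which forces $\zeta=0$ because the algorithm does not stop. □

A run with $\zeta>0$ is thus a finite initial segment of a run with $\zeta=0$, and the rate of convergence concerns the latter. In [4], both $\delta$ and $\gamma$ are required to be sufficiently small. The next theorem makes the requirement on $\delta$ explicit and needs none on $\gamma$.

**Theorem 4:** *Under the standing assumptions, let $\delta<(\det H(w^*))^2$. If the algorithm does not stop, there is a constant $C$ such that $|w_{k+1}-w^*|\le C|w_k-w^*|^2$ for all $k$.*

*Proof:* Put $r_k=|w_k-w^*|$. Then $r_k\to0$ by Theorem 3, and $g_k=O(r_k)$. We have $\det H_k\to\det H(w^*)$, and $s_k/|v_k|\to\infty$ by (9). So for large $k$ the test (5) is passed and (6) is used.

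Taylor's formula gives $0=\nabla f(w^*)=g_k+H_k(w^*-w_k)+O(r_k^2)$. Multiplying by the bounded matrices $H_k^{-1}$ yields the usual Newton estimate $w_k-v_k=w^*+O(r_k^2)$.

Now consider the point of the search curve with $t=s_k/\beta_k$. Here $0<t\le\kappa/\beta$ and $td_k=-v_k$, while $|z_k|=\alpha_k|g_k|^2=O(r_k^2)$. Hence

$$y_k\equiv q_k(t)=w_k-v_k+\tfrac12t^2z_k=w^*+O(r_k^2).$$

Since $\nabla f(w^*)=0$ and $H(w^*)$ is positive definite, there are $\lambda,\Lambda>0$ such that

$$\lambda|w-w^*|^2\le f(w)-f(w^*)\le\Lambda|w-w^*|^2$$

for $w$ near $w^*$. Both $w_{k+1}$ and $y_k$ tend to $w^*$, so for large $k$, (7) gives

$$\lambda r_{k+1}^2\le f(w_{k+1})-f(w^*)\le f(y_k)-f(w^*)\le\Lambda|y_k-w^*|^2=O(r_k^4).$$

Thus $r_{k+1}\le Cr_k^2$ for large $k$. No $r_k$ vanishes, since the algorithm does not stop, so a larger $C$ serves for all $k$. □

*Observation 4:* The requirement in [4] that $\delta$ be small cannot be dropped. Take $\mu=1$, $c=-(1,1,1)^T$ and $b=(2,2)^T$, and let $A$ have rows $(1,0,1)$ and $(0,1,1)$. The standing assumptions hold with $x^0=(1,1,1)^T$, and

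$$\nabla f(\ln p,\ln p')=\big(p(1+p')-2,\ \ p'(1+p)-2\big)^T,\qquad w^*=0.$$

Start at $w_0=(\ln\frac23,\ln2)^T$ with $\zeta=0$, and take $\delta$ so large that (5) fails on the whole level set. The first coordinate of $g_0$ is zero, so the algorithm minimizes $f$ in the two coordinates alternately. The coordinates of $w_k$ are then $\ln p_k$ and $\ln p_{k+1}$ in some order, where $p_0=2$ and $p_{k+1}=2/(1+p_k)$. Since $p_{k+1}-1=-(p_k-1)/(1+p_k)$, no $p_k$ equals $1$. Theorem 3 gives $p_k\to1$, and so $|w_{k+1}|/|w_k|\to\frac12$. The rate is only linear.

## 6 Concluding Remarks

Theorems 1, 2, 3 and 4 give Theorems 4, 6, 7 and 8 of [4], respectively, under the hypotheses made there. The only facts of analysis used are Taylor's formula and the compactness of closed bounded sets in Euclidean space.

In the duality proof, the saving comes from keeping the term $(Ax-b)^Tw$ in (3), so that the inequality applies to infeasible points. Compared with [4], this removes Fenchel's theorem, the separate existence argument for $P_\mu$, and the use of the Hessian. Compared with [2], it removes the subsequence and case analysis, the separate arguments for primal existence and for uniqueness, and the assumption of a bounded feasible domain. For Theorem 2 we claim no simplification beyond [7].

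In the convergence proof, the two theorems that [4] imports from [1] are replaced by two uses of (7), one in the limit and one at $t=s_k/\beta_k$. We have not examined the proofs in [1] themselves, which concern more general functions, so our comparison is with the argument of [4] and its dependence on them. Like [4], we assume that the search along each curve is exact.
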